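# The Exact Limit of Bias Learning in Multi-Agent Systems Without Ground Truth

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that measure a common quantity often have biases that are partly predictable from their own covariates. Alamouti and Arjomandi call the predictable fraction the learnability ratio $\lambda$ and argue that it can be removed without ground truth. This paper asks how much can be guaranteed under their assumptions. Those assumptions allow one agent's unlearnable bias to depend on another agent's covariates, and we show that this causes a loss which no amount of uncalibrated data removes.

We determine the limiting minimax error over all algorithms, for any learnability ratios, bias and noise levels, and bounds on the dependence between covariates. It is the value of a small semidefinite program, and a linear combiner attains it. For $K$ identical agents with independent covariates, the removable fraction of bias power is exactly
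$$\frac{(K\lambda-1)_+^2}{1+K(K-2)\lambda}.$$
Thus nothing can be guaranteed when $\lambda\le 1/K$. If the covariates have maximal correlation at most $\rho$, the threshold tends to $2\rho-\rho^2$ as $K$ grows. We also show that calibration needs a number of reference measurements proportional to the covariate dimension. Finally, we find the exact price of never doing worse than averaging when $\lambda$ is unknown.

## 1 Introduction

A sensor network can estimate its own biases by regressing disagreements between sensors on local conditions. This is attractive because reference instruments are costly. A disagreement, however, does not say who is wrong. If the difference between two thermometers follows the humidity recorded at the first, either thermometer may be the one that responds to humidity.

How much of the benefit of bias correction survives this ambiguity? We study the model of Alamouti and Arjomandi [1], in which agent $i$ reports
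$$Y_{i,t}=\theta_t+b_{i,t}+\varepsilon_{i,t},\qquad b_{i,t}=f_i(X_{i,t})+\nu_{i,t},\qquad t=1,\dots,N. \tag{1}$$
Here $f_i(X_i)=\mathbb E[b_i\mid X_i]$ accounts for a fraction $\lambda_i$ of the bias variance $\beta_i^2$, and the noise has variance $\sigma_i^2$. For identical agents, [1] identifies
$$\eta=\lambda\,\frac{\beta^2}{\beta^2+\sigma^2} \tag{2}$$
as the largest relative improvement over averaging. It states that the ABLOC algorithm approaches this value under regularity conditions that are left unspecified.

A small example shows the difficulty. Let $A_1,A_2,C_1,C_2$ be independent standard normal variables, and let $X_1=(A_1,A_2)$ and $X_2=(C_1,C_2)$. Compare
$$(b_1,b_2)=(A_1+C_1,\ A_2+C_2)\quad\text{with}\quad(b_1,b_2)=(-A_2-C_2,\ -A_1-C_1).$$
Both systems have independent covariates, independent biases, independent unlearnable parts, and $\lambda=1/2$. They produce the same disagreement $b_1-b_2$, but their average biases are opposite. No correction to the average helps in both.

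This paper makes three contributions. First, we prove a lower bound for every algorithm and give a combiner that matches it (Theorems 1 and 3). Second, we evaluate the limit for identical agents and find the learnability ratio below which learning is futile (Theorem 2). Third, we show that an algorithm which does not know $\lambda$, and is never harmful, must give up a specific part of the gain even on systems free of this ambiguity (Theorem 4).

## 2 Related Work

### 2.1 Multi-Source Information Fusion

Covariance intersection [2] and its extensions to partially known covariances [3] select linear weights against an adversarial error covariance. Our certificates use the same idea. The new element is that the uncertainty concerns what can be learned from covariates, and that the converse covers all learning algorithms.

### 2.2 Bias Correction and Calibration

Disagreements cannot reveal an error shared by all agents. This is familiar in blind calibration [4], and it produces a minimax floor in recent work on bias-cancelling weights [5]. Independent covariates and independent biases might appear to exclude such an error. We determine how large it can be under these assumptions. Kong and Valiant [6] estimate learnability from few samples, but they observe the labels, which here would be the biases themselves.

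### 2.3 Theoretical Foundations

Matching a symmetric pair of hard instances with a linear method built from Lagrange multipliers is a technique from optimal recovery [7, 8]. The closest lower bounds in spirit concern approximation factors for projected fixed-point equations [9] and off-policy evaluation [10]. Those bounds treat a single misspecified linear model. They do not impose the constraints of [1] on the joint law of the biases and of their unlearnable parts, which determine the thresholds below. We know of no earlier exact limit for this model.

## 3 Theoretical Framework

### 3.1 Bias Decomposition and Learnability

We take $\theta_t$ to be scalar. A bar denotes an average over agents, $J$ is the all-ones matrix, and $x_+=\max(x,0)$. Fix $K\ge2$, numbers $\beta_i,\sigma_i>0$ and $\lambda_i\in(0,1)$, and symmetric bounds $\rho_{ij}\in[0,1]$. Put
$$\tau_i^2=(1-\lambda_i)\beta_i^2,\qquad B_0=\operatorname{diag}(\beta_i^2),\qquad T_0=\operatorname{diag}(\tau_i^2),\qquad \Sigma=\operatorname{diag}(\sigma_i^2).$$

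**Definition 1 (Admissible System).** In (1), the vectors $(X_t,b_t)$ are i.i.d. and independent of the i.i.d. noise $\varepsilon_t\sim\mathcal N(0,\Sigma)$. The system is admissible if:

1. Each $X_i\in\mathbb R^{p_i}$ is centered with identity covariance, where $p_i\ge2$. Each $f_i$ is linear, and $\mathbb E[\nu_i\mid X_i]=0$.
2. $\operatorname{Cov}(b)=B_0$ and $\operatorname{Cov}(\nu)=T_0$.
3. For $i\ne j$, any function of $X_i$ has correlation at most $\rho_{ij}$ with any function of $X_j$.
4. Every unit linear functional of $(X,b,\nu)$ has sub-Gaussian norm at most $L$. The constant $L$ is large enough to admit all jointly Gaussian systems that satisfy conditions 1–3.

Condition 1 is the decomposition of [1], with the linear class used by ABLOC. Condition 2 is used in Steps 5 and 7 of the proof of Theorem 1 of [1].

A *combiner* is any estimator of $\theta_1,\dots,\theta_N$ from all reports and all covariates. Its error on a system is
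$$\mathrm{MSE}=\sup_{\theta\in\mathbb R^N}\ \mathbb E\,\frac1N\sum_{t}(\hat\theta_t-\theta_t)^2 .$$
Until Section 4.3, the combiner may know all the parameters above.

### 3.2 Weight Formulation

For $M\succeq0$, let $\omega(M)=\min\{w^TMw:\mathbf 1^Tw=1\}$. Equivalently, $\omega(M)$ is the largest $x$ such that $M\succeq xJ$. The optimal error computed in [1] is $\omega(T_0+\Sigma)$.

**Definition 2 (Block).** A block $\mathcal A$ is a list of vectors $(f_i,\nu_i)_{i\le K}$ in a real inner product space such that
$$\langle f_i,\nu_i\rangle=0,\qquad |\langle f_i,f_j\rangle|\le\rho_{ij}\|f_i\|\|f_j\|\quad(i\ne j).$$
Write $B(\mathcal A)$ for the Gram matrix of the vectors $b_i=f_i+\nu_i$, and $T(\mathcal A)$ for that of the $\nu_i$. The block is *common* if all the $b_i$ equal one vector $h$. In that case put $H(\mathcal A)=\|h\|^2$.

Blocks are closed under scaling and, by the Cauchy–Schwarz inequality, under orthogonal direct sums. The same holds for common blocks.

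**Definition 3 (Blind Limit).** Let
$$\Phi=\max\ \big[H(\mathcal C)+\omega(G+\Sigma)\big], \tag{3}$$
where the maximum is over blocks $\mathcal A$, common blocks $\mathcal C$, and matrices $G\succeq0$ such that
$$B(\mathcal A)+B(\mathcal C)+G=B_0,\qquad T(\mathcal A)+T(\mathcal C)+G=T_0. \tag{4}$$

In terms of the full Gram matrices of the blocks, this is a semidefinite program with $O(K^2)$ variables and a compact convex feasible set. One feasible point has $\mathcal C=0$, $G=T_0$, and orthogonal $f_i$ with $\nu_i=0$ in $\mathcal A$. Its value is the error computed in [1].

**Definition 4 (Certificate).** For symmetric $K\times K$ matrices $U,W$, put $q(\mathcal A)=\operatorname{tr}UB(\mathcal A)+\operatorname{tr}WT(\mathcal A)$. A triple $(w,U,W)$ with $\mathbf 1^Tw=1$ is a certificate if:

- **(C1)** $q\ge0$ on all blocks.
- **(C2)** $q\ge H$ on all common blocks.
- **(C3)** $U+W\succeq ww^T$. Equivalently, $q\ge\|\sum_iw_i\nu_i\|^2$ on blocks with all $f_i=0$.

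Its *cost* is $w^T\Sigma w+\operatorname{tr}UB_0+\operatorname{tr}WT_0$.

Below, $C$ denotes constants that depend only on $K$, $L$, and the $\beta_i,\lambda_i,\sigma_i$.

**Lemma 1 (Duality and Stability).** The minimum cost of a certificate is $\Phi$, and every optimal certificate has norm at most $C$. If $\delta>0$ and $\rho'_{ij}\le\rho_{ij}+\delta$ for all $i\neq j$, then $\Phi(\rho')\le\Phi(\rho)+C\delta$.

*Proof.*

**Step 1: Weak duality.** Let $(B,T)$ be the left sides of (4) for any triple $(\mathcal A,\mathcal C,G)$. Conditions (C1)–(C3) give
$$H(\mathcal C)+\omega(G+\Sigma)\le w^T\Sigma w+\operatorname{tr}UB+\operatorname{tr}WT. \tag{5}$$

**Step 2: An interior point.** The pairs $(B,T)$ arising in this way form a convex cone. Take any symmetric pair near $(B_0,T_0)$ and put $S=B-T$. For orthonormal $\xi_i$, set
$$f_i=\sqrt{S_{ii}}\,\xi_i,\qquad \nu_j=\sum_{i\ne j}\frac{S_{ij}}{2\sqrt{S_{ii}}}\,\xi_i .$$
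This is a block for every $\rho$, and $B(\mathcal A)-T(\mathcal A)=S$. The $\nu_j$ are small, so $G=T-T(\mathcal A)$ is positive definite. Hence the cone contains a ball around $(B_0,T_0)$ whose radius does not depend on $\rho$.

**Step 3: Strong duality.** The function $H(\mathcal C)+w^T(G+\Sigma)w$ is affine on the compact convex feasible set and convex in $w$. By the minimax theorem [11], $\Phi$ is the infimum over $w$ of its maximum. That maximum is at least $w^T\Sigma w$, so the infimum is attained. Fix a minimizer $w$.

Let $\Psi(B,T)$ be the maximum of $H(\mathcal C)+w^TGw$ when the right sides of (4) are replaced by $(B,T)$. This function is finite, concave, and positively homogeneous on the cone. A supergradient at the interior point $(B_0,T_0)$ therefore gives $U,W$ with
$$\operatorname{tr}UB+\operatorname{tr}WT\ge\Psi(B,T),$$
and with equality at $(B_0,T_0)$. Keeping only one of $\mathcal A,\mathcal C,G$ nonzero yields (C1), (C2), and (C3) in turn. The cost is $\Phi$.

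**Step 4: Boundedness.** For an optimal certificate, $\operatorname{tr}UB+\operatorname{tr}WT$ is nonnegative on the ball of Step 2. At the center it is at most $\Phi\le\beta_1^2+\sigma_1^2$. This bounds $U$ and $W$, and (C3) then bounds $w$.

**Step 5: Stability.** Take an optimal triple for $\rho'$, and put $\delta'=\delta\max_i\beta_i^2$. For each of its two blocks, choose a symmetric matrix $E$ with zero diagonal such that
$$|E_{ij}|\le\delta',\qquad |\langle f_i,f_j\rangle+E_{ij}|\le\rho_{ij}\|f_i\|\|f_j\|\quad(i\neq j).$$
Let $f_i'$ have Gram matrix $E+K\delta'I\succeq\delta'I$. Let $h'$ be the vector in their span with $\langle h',f_i'\rangle=K\delta'$ for all $i$. Then $\|h'\|^2\le K^3\delta'$.

The direct sum of the block with $(f_i',h'-f_i')$ is a block for $\rho$, and it is common if the original was. The objective does not decrease, and $(B,T)$ moves by at most $C\delta$. Now apply (5) with an optimal certificate for $\rho$. ∎

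### 3.3 Performance Bounds

The lower bound allows some calibration. Suppose that $\theta_t$ is revealed at $n<N$ prescribed times, and that the MSE is averaged over the other times. Write $e_{i,t}=b_{i,t}+\varepsilon_{i,t}$. Let $\mathcal O$ consist of all covariates, all differences $e_{i,t}-e_{j,t}$, and the vectors $e_t$ at the revealed times.

**Lemma 2 (Reduction to Disagreements).** Draw a system from a finitely supported prior. The prior mean of the MSE of any combiner is at least the average of $\mathbb E\operatorname{Var}(\bar e_t\mid\mathcal O)$ over the unrevealed times.

*Proof.* Let the unrevealed $\theta_t$ be independent and uniform on $[-M,M]$, and let the others be zero. The data are equivalent to $\mathcal O$ together with the averages $\bar Y_t=\theta_t+\bar e_t$. Estimating $\theta_t$ is then the same as estimating $\bar e_t$.

Let $E_A$ be the event that all $|\bar e_t|\le A$. Given any system, covariates, and errors in $E_A$, the unrevealed averages have constant density $(2M)^{-(N-n)}$ on the cube $[-M+A,M-A]^{N-n}$. The Bayes risk is therefore at least
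$$(1-A/M)^{N-n}\ \inf_g\ \mathbb E\big[\|\bar e-g(\mathcal O)\|^2\,\mathbf 1_{E_A}\big],$$
where $\|\cdot\|^2$ is the mean square over unrevealed times. The infimum equals
$$\mathbb E\big[\|\bar e\|^2\mathbf 1_{E_A}\big]-\mathbb E\,\frac{\|\mathbb E[\bar e\,\mathbf 1_{E_A}\mid\mathcal O]\|^2}{\mathbb P(E_A\mid\mathcal O)},$$
with $0/0=0$. The ratio is at most $\mathbb E[\|\bar e\|^2\mid\mathcal O]$. Let $M\to\infty$, and then let $A\to\infty$ by dominated convergence. ∎

**Theorem 1 (Lower Bound for Every Combiner).** For every $N$ and every combiner, some jointly Gaussian admissible system has $\mathrm{MSE}\ge\Phi$. With $n$ reference measurements and $m=\min_ip_i-1$, some such system has
$$\mathrm{MSE}\ \ge\ \Phi\left[1-\frac nm\log\Big(1+\frac{\Phi}{\omega(\Sigma)}\Big)\right].$$

In these systems the $b_i$ are independent, the $\nu_i$ are independent, and each $\nu_i$ is independent of $X_i$. When all $\rho_{ij}=0$, the $X_i$ are mutually independent as well.

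*Proof.*

**Step 1: Construction.** Take an optimal $(\mathcal A,\mathcal C,G)$, and put $H=H(\mathcal C)$ and $\omega=\omega(G+\Sigma)$. Realize $\mathcal A$ by centered jointly Gaussian variables $(f_i^0,\nu_i^0)$. Independently, take $m$ independent Gaussian realizations $(f_i^l,h^l-f_i^l)$ of $\mathcal C$, and a vector $z\sim\mathcal N(0,G)$. For signs $s\in\{\pm1\}^m$, fixed over time, define
$$b_i=f_i^0+\nu_i^0+z_i+\frac1{\sqrt m}\sum_{l=1}^ms_lh^l .$$
Let $X_i$ consist of $f_i^0,\dots,f_i^m$, each scaled to unit variance. Replace zero variables, and fill any remaining coordinates, by fresh independent standard normals.

**Step 2: Admissibility.** By orthogonality and Gaussianity,
$$\mathbb E[b_i\mid X_i]=f_i^0+m^{-1/2}\sum_ls_lf_i^l .$$
Condition 2 now follows from (4). The cross-covariance of $X_i$ and $X_j$ is diagonal, with entries at most $\rho_{ij}$ in absolute value. For jointly Gaussian vectors, the maximal correlation over all functions equals that over linear functions [12]. This gives condition 3.

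**Step 3: What the data reveal.** Draw $s$ uniformly, and enlarge $\mathcal O$ by adding all block variables at all times. This can only decrease the expected conditional variance.

Let $\zeta_t$ be $\bar z_t+\bar\varepsilon_t$ minus its conditional mean given the differences of $z_t+\varepsilon_t$. Then $\zeta_t\sim\mathcal N(0,\omega)$, independently of those differences. Up to a known term, $\bar e_t$ equals
$$y_t=m^{-1/2}\sum_ls_lh_t^l+\zeta_t .$$
The enlarged $\mathcal O$ depends on $s$ only through the $n$ revealed values of $y_t$. Hence $\hat s_l=\mathbb E[s_l\mid\mathcal O]$ depends only on the revealed times. At an unrevealed time,
$$\mathbb E\operatorname{Var}(\bar e_t\mid\mathcal O)=\omega+\frac Hm\sum_l\big(1-\mathbb E\hat s_l^2\big).$$

**Step 4: Information bound.** Pinsker's inequality, independence of the signs, and the capacity bound for the Gaussian channel give
$$\sum_l\mathbb E\hat s_l^2\le2\sum_lI(s_l;\mathcal O)\le2I(s;\mathcal O)\le n\log(1+H/\omega).$$
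Since $H+\omega=\Phi$ and $\omega\ge\omega(\Sigma)$, Lemma 2 completes the proof. ∎

We next evaluate $\Phi$ for identical agents, with parameters $\beta,\sigma,\lambda$ and $\rho_{ij}=\rho<1$. Write
$$\Phi=\frac{\sigma^2+r\beta^2}{K}.$$
Averaging has error $(\sigma^2+\beta^2)/K$. So $1-r$ is the removable fraction of bias power, and it replaces $\lambda$ in (2). Define
$$a=\frac{1+(K-1)\rho}{K},\qquad \alpha=\frac{(1-(K-1)\rho)_+}{K},\qquad\gamma=1-a .$$

**Theorem 2 (Identical Agents).**

(a) If $\rho\ge1/(K-1)$, then
$$r=\min\left\{1,\ \frac{1-\lambda}{\gamma^2},\ (1-\lambda)\Big(K+\frac{K-1}{\gamma}\Big)\right\}.$$

(b) If $\rho<1/(K-1)$, and either $K\ge3$ or $\rho=0$, then
$$r=\min_{0\le u\le1}\ \frac{(1-u)(1-\lambda)+u-u(1-u)K\alpha\lambda}{(1-u)\gamma^2+u-u(1-u)\alpha a}. \tag{6}$$
In this case $r=1$ if and only if $\lambda\le\lambda_c:=(1-\gamma^2+\alpha a)/(1+K\alpha)$.

*Proof.* Rescale so that $\beta=1$. For a block, put $F=K^{-1}\sum_i\|f_i\|^2$. This equals $K^{-1}\operatorname{tr}(B-T)$.

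**Step 1: Block inequalities.** Expanding $\|\bar f\|^2$ gives
$$\alpha F\le\|\bar f\|^2\le aF. \tag{7}$$
In a common block with $\|h\|=1$, we have $F=\langle h,\bar f\rangle\le\sqrt{aF}$. Therefore
$$F\le a,\qquad\|\bar\nu\|\ge\langle h,\bar\nu\rangle=1-F\ge\gamma. \tag{8}$$

**Step 2: A family of certificates.** Let $D$ be the denominator in (6). Clearly $D\le1$, and
$$D=(\gamma+ua)^2+u(1-u)a(a-\alpha)>0 .$$
Take $w=\mathbf 1/K$ and
$$q=D^{-1}\big[(1-u)\|\bar\nu\|^2+u\|\bar b\|^2-u(1-u)\alpha F\big], \tag{9}$$
which is linear in $(B,T)$. Condition (C1) follows from (7) and the inequality
$$(1-u)\|\bar\nu\|^2+u\|\bar b\|^2\ge u(1-u)\|\bar b-\bar\nu\|^2 .$$
Condition (C2) follows from (8), and (C3) from $D\le1$. The cost shows that $r$ is at most the right side of (6). The choices $u=1$ and $u=0$ give the first two terms in (a).

**Step 3: A second certificate.** With the same $w$, take
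$$q=\|\bar\nu\|^2+(1+\gamma^{-1})\,K^{-1}\sum_i\|\nu_i-\bar\nu\|^2 .$$
Conditions (C1) and (C3) are immediate. In a common block with $\|h\|=1$,
$$\|\bar\nu\|^2=1-2F+\|\bar f\|^2,\qquad K^{-1}\sum_i\|\nu_i-\bar\nu\|^2=F-\|\bar f\|^2 .$$
Hence $q=1-F+(F-\|\bar f\|^2)/\gamma\ge1$ by (7). The cost gives the third term in (a).

**Step 4: Symmetric feasible points.** For each $c\in[\alpha,a]$ there are unit vectors $\xi_i$ with equal pairwise inner products in $[-\rho,\rho]$ and $\|\bar\xi\|^2=c$. The vector $\bar\xi-c\xi_i$ is orthogonal to $\xi_i$. The Gram matrix of the vectors $\bar\xi-c\xi_i$ has eigenvalues
$$Kc(1-c)^2\ \text{ on }\mathbf 1,\qquad \frac{Kc^2(1-c)}{K-1}\ \text{ on }\mathbf 1^\perp. \tag{10}$$

For a parameter $r_1\geq0$, build $\mathcal C$ with $c=a$ by setting
$$h=\sqrt{r_1/(Ka)}\,\bar\xi,\qquad f_i=\sqrt{r_1a/K}\,\xi_i .$$
Then $H(\mathcal C)=r_1/K$, and $T(\mathcal C)$ has eigenvalue $\gamma^2r_1$ on $\mathbf 1$ and $a\gamma r_1/(K-1)$ on $\mathbf 1^\perp$.

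Build $\mathcal A$, with a value of $c$ to be chosen, by setting
$$f_i=\sqrt{F_0}\,\xi_i,\qquad\nu_i=-\kappa(\bar\xi-c\xi_i),\qquad F_0=\lambda-ar_1/K .$$
Put $G=(1-\lambda)I-T(\mathcal A)-T(\mathcal C)$, and let $g$ be its eigenvalue on $\mathbf 1$.

The second equation in (4) holds by definition. The two sides of the first have the same diagonal, and each has constant off-diagonal entries. The triple is therefore feasible if $G\succeq0$ and
$$r_1+g+K\|\bar b(\mathcal A)\|^2=1. \tag{11}$$
In that case $r\ge r_1+g$.

**Step 5: Case (a).** Here $\alpha=0$. Take $\kappa=0$ and
$$r_1=\min\left\{\frac{\lambda}{1-\gamma^2},\ \frac{1-\lambda}{\gamma^2},\ \frac{(1-\lambda)(K-1)}{a\gamma}\right\}.$$
Then $G\succeq0$ and $g=1-\lambda-\gamma^2r_1$. Equation (11) becomes $KcF_0=\lambda-(1-\gamma^2)r_1$. The right side lies in $[0,F_0]$, so there is a solution $c\in[0,1/K]$. The value $r_1+g$ is the minimum stated in (a).

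**Step 6: Case (b) with $\lambda\le\lambda_c$.** Throughout case (b), $a\le1-1/K$. The second eigenvalue in (10) is then at most the first, so $g\ge0$ implies $G\succeq0$. Also $\lambda_c\ge a/2\ge a/K$.

Take $r_1=\lambda/\lambda_c$ and $c=\alpha$, so that $F_0\ge0$. Choose $\kappa$ so that $\bar b(\mathcal A)=0$. Then
$$g=1-\lambda-\gamma^2r_1-K\alpha F_0=1-r_1\ge0 .$$
Thus (11) holds and $r\geq 1$. By Step 2, both $r$ and the minimum in (6) equal 1.

**Step 7: Case (b) with $\lambda>\lambda_c$.** Let $r_1$ be the minimum in (6), which is positive. The numerator minus the denominator in (6) is
$$(1-u)\big[1-\lambda-\gamma^2-u\alpha(K\lambda-a)\big].$$
This is negative for $u$ just below 1. Hence $r_1<1$ and $F_0>0$. Define nonnegative $x,y,v$ by
$$x^2=K\alpha F_0,\qquad y^2=1-\lambda-\gamma^2r_1,\qquad v^2=1-r_1,$$
where $y^2\ge0$ follows from taking $u=0$ in (6). The definition of $r_1$ says that
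$$(1-u)y^2+uv^2\ge u(1-u)x^2\qquad(0\le u\le1),$$
with equality at some $u^*<1$. The infimum of $y^2/u+v^2/(1-u)$ over $0<u<1$ is $(y+v)^2$. So $x\le y+v$, with equality if $u^*>0$.

If $u^*>0$, take $c=\alpha$ and choose $\kappa\ge0$ with $K\|\bar\nu(\mathcal A)\|^2=y^2$. Then $K\|\bar b(\mathcal A)\|^2=(x-y)^2=v^2$.

If $u^*=0$, then $y=0$ and $K\alpha F_0\le v^2=\lambda-(1-\gamma^2)r_1\le F_0$. Take $\kappa=0$ and $c\in[\alpha,1/K]$ with $KcF_0=v^2$.

In both cases $g=0$ and (11) holds, so $r\ge r_1$. ∎

**Corollary 1 (Independent Covariates).** For identical agents with $\rho=0$,
$$1-r=\frac{(K\lambda-1)_+^2}{1+K(K-2)\lambda}.$$

*Proof.* Here $\lambda_c=1/K$, and the ratio in (6) is $K^2(1-\lambda+u^2\lambda)/(K-1+u)^2$. For $\lambda>1/K$, the Cauchy–Schwarz inequality shows that it is minimized at $u=(1-\lambda)/((K-1)\lambda)<1$. The minimum is $K^2\lambda(1-\lambda)/(1+K(K-2)\lambda)$. ∎

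**Corollary 2 (Unequal Agents).** Let all $\rho_{ij}=0$.

(a) If the agents share $\beta$ and $\sigma$, then $\Phi$ equals the error of averaging if and only if $\sum_i\lambda_i\le1$.

(b) For any parameters and every $j$,
$$\Phi\ge\Big(\frac1{\lambda_j\beta_j^2}+\sum_{i\ne j}\frac1{\tau_i^2}\Big)^{-1}+\Big(\frac1{\tau_j^2+\sigma_j^2}+\sum_{i\ne j}\frac1{\sigma_i^2}\Big)^{-1}.$$
Letting $\tau_j,\sigma_j\to0$ shows that $\Phi$ can exceed $\omega(T_0+\Sigma)$ by an arbitrarily large factor.

*Proof.* Given $M_k\succeq0$, form a common block with $H=\omega(M_k)$ and a block with $B=M_k-\omega(M_k)J$. In both, set $f_k=b_k$ and $f_i=0$ for $i\ne k$. Together they contribute $\omega(M_k)$ to (3) and $M_k$ to the first equation in (4). To the second they contribute $M_k$ with row and column $k$ set to zero. Take direct sums over $k$.

For (a), if $\sum_i\lambda_i\le1$, use $M_k=\lambda_k\beta^2I$ and $G=(1-\sum_i\lambda_i)\beta^2I$. The value is $(\beta^2+\sigma^2)/K$. On the other hand, the cost of (9) depends on the $\lambda_i$ only through their mean. It equals this value at $u=1$, and is smaller for some $u$ when the mean exceeds $1/K$.

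For (b), let $M_j$ be $T_0$ with its $j$th diagonal entry replaced by $\lambda_j\beta_j^2$. For $k\ne j$, let $M_k$ have the single nonzero entry $\lambda_k\beta_k^2$ in position $(k,k)$. Let $G$ have the single nonzero entry $\tau_j^2$ in position $(j,j)$. ∎

## 4 Algorithm

### 4.1 The Certified Combiner

Give $\mathbb R^N$ the inner product $\langle x,y\rangle=N^{-1}\sum_tx_ty_t$.

**Inputs:** Reports $Y_i\in\mathbb R^N$, covariates, and the parameters $\beta_i,\lambda_i,\sigma_i$. The bounds $\rho_{ij}$ are not needed.

**Output:** An estimate $\hat\theta\in\mathbb R^N$.

*Step 1: Measure the overlap.* Let $P_i$ be the orthogonal projection onto the span of agent $i$'s covariate columns. Let $\Pi$ be the projection onto the sum of these spans. Compute $\hat\rho_{ij}=\|P_iP_j\|$.

*Step 2: Choose weights.* Find the optimal certificate $(w,U,W)$ of least norm for $\hat\rho$. This is a convex problem whose size depends only on $K$.

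*Step 3: Combine within the covariate span.* For $c_1,\dots,c_K\in\mathbb R^N$, define
$$Q(c)=\sum_{i,j}\Big[U_{ij}\langle c_i,c_j\rangle+W_{ij}\big\langle(I-P_i)c_i,(I-P_j)c_j\big\rangle\Big].$$
Let $\vartheta$ minimize $Q(\Pi Y_1-\vartheta,\dots,\Pi Y_K-\vartheta)$ over the range of $\Pi$.

*Step 4: Combine the remainder.* Return $\hat\theta=\vartheta+(I-\Pi)\sum_iw_iY_i$.

### 4.2 Convergence Analysis

**Theorem 3 (Attainment).** Let $p=\sum_ip_i\le N$. On every admissible system, the certified combiner has
$$\mathrm{MSE}\le\Phi+C\sqrt{p/N}.$$
Together with Theorem 1, this shows that the minimax error converges to $\Phi$.

*Proof.*

**Step 1: A deterministic bound.** For every $c$, the list $(P_ic_i,(I-P_i)c_i)$ is a block for $\hat\rho$. Hence $Q\ge0$ and $Q(h,\dots,h)\ge\|h\|^2$. In particular, $\vartheta$ is unique.

The vector $d=\vartheta-\Pi\theta$ minimizes $Q(\Pi e_1-d,\dots,\Pi e_K-d)$ over the range of $\Pi$. The Pythagorean identity for $Q$ gives $\|d\|^2\le Q(d,\dots,d)\le Q(\Pi e)$. Therefore
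$$\|\hat\theta-\theta\|^2\le Q(\Pi e)+\Big\|(I-\Pi)\sum_iw_ie_i\Big\|^2 .$$

**Step 2: Averaging over the noise.** We have $Q(b)=Q(\Pi b)+Q((I-\Pi)b)$. By (C3), the last term is at least $\|(I-\Pi)\sum_iw_ib_i\|^2$. The noise is independent of the biases, the projections, and the certificate, and $\Pi$ has rank at most $p$. Using the bound on the certificate from Lemma 1,
$$\mathbb E_\varepsilon\|\hat\theta-\theta\|^2\le Q(b)+w^T\Sigma w+Cp/N .$$
Let $\hat B$ and $\hat T$ be the Gram matrices of the $b_i$ and of the $(I-P_i)b_i$. Then
$$Q(b)+w^T\Sigma w=\Phi(\hat\rho)+\operatorname{tr}U(\hat B-B_0)+\operatorname{tr}W(\hat T-T_0). \tag{12}$$

**Step 3: Sampling error.** Let $\Delta$ be the operator norm of the difference between the empirical and true second moment matrices of $(X,b,\nu)$. Suppose first that $\Delta\le1/2$. Then
$$\hat\rho_{ij}\le\frac{\rho_{ij}+\Delta}{1-\Delta}\le\rho_{ij}+4\Delta,\qquad\|P_i\nu_i\|^2\le2\Delta^2 .$$
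Since $f_i$ is linear, $(I-P_i)b_i=\nu_i-P_i\nu_i$. So $\hat B-B_0$ and $\hat T-T_0$ have norm at most $C\Delta$. By Lemma 1, (12) is at most $\Phi+C\Delta$. If $\Delta>1/2$, then (12) is at most $C(1+\Delta)\le3C\Delta$.

For an $\ell$-dimensional vector whose unit linear functionals have sub-Gaussian norm at most $L$, one has $\mathbb E\Delta\le C_L(\sqrt{\ell/N}+\ell/N)$ [13, Theorem 5.39 and Remark 5.40]. Taking $\ell=p+2K$ finishes the proof. ∎

### 4.3 Unknown Learnability

Now let the agents be identical with $\rho=0$, and suppose that $\beta,\sigma$ are known but $\lambda$ is not. Define the *gain* $\Gamma$ of a combiner by
$$\mathrm{MSE}=\frac{\sigma^2+(1-\Gamma)\beta^2}{K}.$$
Call a sequence of combiners *safe* if $\liminf_N\Gamma\ge0$ on every admissible system, whatever its value of $\lambda$.

Call a system *clean* if it is jointly Gaussian and $\nu$ is independent of all the covariates. This is the most favorable reading of [1]. Put
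$$s_0(x)=\frac{((K-1)x-1)_+}{(K-2)x},\qquad s(x)=\min\{1,2s_0(x)\},$$
with $s_0=0$ if $K=2$ or $x=0$.

**Theorem 4 (The Price of Safety).** On a clean system, the largest limiting gain of a safe combiner is
$$\lambda\,s(\lambda)\,\big(2-s(\lambda)\big).$$
One safe combiner attains it for all $\lambda$. The gain is zero if and only if $\lambda\le1/(K-1)$, and it equals $\lambda$ if and only if $\lambda\ge2/K$.

*Proof.* Rescale so that $\beta=1$.

**Step 1: Systems that imitate a clean one.** Write $b_i=\sqrt\lambda\,\xi_i+\sqrt{1-\lambda}\,z_i$. Here $\xi_i$ is a unit linear functional of $X_i$, and the $z_i$ are independent standard normals, independent of the covariates. Let $\xi_i'$ be a unit functional of $X_i$ orthogonal to $\xi_i$. With $s_0=s_0(\lambda)$, set
$$r_1=\lambda(K-1+s_0)(1-s_0),\qquad r_0=1-\lambda s_0^2-r_1=1-\lambda\big(K-1-(K-2)s_0\big)\ge0,$$
and define
$$b_i^\pm=b_i-\bar b+s_0\sqrt\lambda\,\bar\xi\pm\sqrt{r_1}\,\bar\xi'+\sqrt{r_0}\,\bar z .$$
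The differences are unchanged. The average has variance $1/K$ and is uncorrelated with them. So $\operatorname{Cov}(b^\pm)=I$. The learnable parts are
$$f_i^\pm=K^{-1}\big[(K-1+s_0)\sqrt\lambda\,\xi_i\pm\sqrt{r_1}\,\xi_i'\big].$$
For $j\ne i$,
$$\mathbb E f_i^\pm\nu_j^\pm=K^{-2}\big[r_1-\lambda(K-1+s_0)(1-s_0)\big]=0 .$$
Thus $\operatorname{Cov}(\nu^\pm)=I-\operatorname{Cov}(f^\pm)$ is a multiple of $I$. Both systems are admissible for some learnability ratio in $(0,1)$.

**Step 2: Converse.** Give the clean system prior weight $\pi$, and each imitation weight $(1-\pi)/2$. The law of $\mathcal O$ is the same in all three, so
$$\mathbb E[\bar e_t\mid\mathcal O]=\big(s_0+\pi(1-s_0)\big)\sqrt\lambda\,\bar\xi_t .$$
By Lemma 2, the prior mean of the gain is at most $\lambda(s_0+\pi(1-s_0))^2$. For a safe combiner, the gain on the clean system therefore satisfies
$$\limsup_N\Gamma\le\lambda\inf_{0<\pi\le1}\frac{(s_0+\pi(1-s_0))^2}{\pi}=\lambda\,s(\lambda)\big(2-s(\lambda)\big).$$

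**Step 3: Attainment.** For $K=2$, use the average. For $K\ge3$, put
$$\hat g=\frac1{K-1}\sum_iP_i(Y_i-\bar Y),\qquad\hat\theta=\bar Y-s\big(K\|\hat g\|^2\big)\,\hat g .$$
The error does not depend on $\theta$, and its squared norm is at most $C\sum_i\|e_i\|^2$. By the law of large numbers and uniform integrability, we may compute the limiting gain with population projections.

The linear spans of the $X_i$ are orthogonal, so $\hat g$ becomes $g=\bar f-\Pi\bar\nu/(K-1)$. Condition 2 gives $\|\bar b\|^2=\|\bar f\|^2+\|\bar\nu\|^2$, and hence $\bar f\perp\bar\nu$. Let $v=K\|\Pi\bar\nu\|^2\le1-\lambda$. Then
$$S:=K\|g\|^2=\lambda+\frac{v}{(K-1)^2},\qquad K\langle\bar b,g\rangle=\lambda-\frac v{K-1}\ \ge\ \frac{(K-1)S-1}{K-2}. \tag{13}$$
The inequality is a rearrangement of $v\le1-\lambda$.

With $s=s(S)$, the limiting gain is $2sK\langle\bar b,g\rangle-s^2S$. It is zero if $s=0$. Otherwise (13) shows that it is at least $sS(2s_0(S)-s)\ge0$. So the combiner is safe. On a clean system $v=0$ and $S=\lambda$, which gives the stated gain. ∎

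## 5 Numerical Illustration

The table evaluates Theorem 2. The last three columns give the removable fraction $1-r$, for which (2) predicts $\lambda$.

| $K$ | $\rho$ | Futility threshold | $\lambda=0.5$ | $\lambda=0.7$ | $\lambda=0.9$ |
|---|---|---|---|---|---|
| 2 | 0 | 0.500 | 0 | 0.160 | 0.640 |
| 4 | 0 | 0.250 | 0.200 | 0.491 | 0.824 |
| 10 | 0 | 0.100 | 0.390 | 0.632 | 0.877 |
| 4 | 1/3 | 0.750 | 0 | 0 | 0.600 |
| 10 | 1/3 | 0.640 | 0 | 0.167 | 0.722 |
| $\infty$ | 1/3 | 0.556 | 0 | 0.325 | 0.775 |

For the four agents in Section 5.3 of [1], averaging has error $0.0662$ and the predicted improvement is 63%. Corollary 2(b), applied to the first agent, gives $\Phi\ge0.0369$. With those parameters, no algorithm can guarantee an improvement of 45%, even with independent covariates. This is a worst-case statement about the parameters. It does not explain the gap in the simulation of [1], which draws $\nu$ independently of all covariates.

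## 6 Discussion

### 6.1 When to Use Bias Learning

One of the criteria recommended in [1] is an average learnability ratio above $1/2$. For two agents with independent covariates and equal bias and noise levels, this is the exact threshold. With $K$ such agents the threshold falls to $1/K$.

Dependence between covariates raises it. For fixed $\rho\in(0,1)$ and large $K$, Theorem 2(a) gives the threshold $1-\gamma^2$, which tends to $2\rho-\rho^2$. Adding agents therefore does not remove it. When $\lambda$ is unknown, $\rho=0$, and $K\ge3$, inequality (13) gives an observable test: a shrunken correction is certain to help in the limit if $S>\beta^2/(K-1)$.

### 6.2 Limitations and Extensions

1. **Unrestricted target.** If $\theta_t$ is known to have bounded variance and to be independent of the covariates, regressing $Y_i$ on $X_i$ recovers $f_i$. Bounded variance alone does not remove the ambiguity. With $m=1$ in Theorem 1, the choice $\theta_t=-s_1h_t^1$ makes the reports identical in the two systems.
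2. **Scope of the formulas.** For $K=2$ with $\rho>0$, and for general unequal agents, the limit is given by (3) and we have not derived a closed form.
3. **Remainder term.** We do not claim that the rate $\sqrt{p/N}$ in Theorem 3 is optimal.

## 7 Conclusion

The learnability ratio measures the bias that an agent could remove using its own covariates and ground truth. Without ground truth, the error that can be guaranteed is $\Phi$. Gaussian systems with two covariates per agent force this error at every sample size, and a linear combiner attains it in the limit. Any better guarantee needs reference measurements or an assumption beyond Definition 1.
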